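# Constrained fractional set programs have tight relaxations without spurious local minima

Claude

*Autonomous unpublished manuscript*

## Abstract

Many tasks in clustering and community detection ask for a set that minimizes a ratio of non-negative set functions under constraints. Bühler, Rangapuram, Setzer and Hein proved that each such problem is equivalent to minimizing a ratio of Lovász extensions. The equivalence concerns global minima, and the local minima can be arbitrarily bad. We prove that every such problem on $n$ elements has a tight relaxation in which *every local minimum is global*. It has $n$ variables, needs no penalty parameter, and is evaluated by one sweep over at most $n+1$ sets.

We then determine the cost of this property for homogeneous relaxations based on thresholding. Up to lower-order terms, the necessary and sufficient number of variables is $2n$ for a ratio of Lovász extensions, $1.4404\ldots n$ for a majorant of such a ratio, and $1.2938\ldots n$ if the local minima of the majorant need only be optimal up to a constant factor.

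## 1. Introduction

A cluster in a graph is usually scored by a quotient, such as its cut divided by a balancing term or its volume divided by its internal weight. Prior knowledge about seed vertices or size adds constraints. The resulting fractional set programs are NP-hard in general and are commonly replaced by continuous problems.

Such a relaxation is *tight* if it has the same optimal value and its solutions can be rounded to optimal sets. Hein & Setzer (2011) gave tight relaxations of balanced graph cuts. The main theorem of Bühler et al. (2013) gives one for every constrained non-negative fractional set program. Later work enlarged the class of problems. Chang et al. (2018) treat pairs of disjoint sets, and Jost & Zhang (2021) treat tuples of sets and more general homogeneous combinations of set functions. Karalias et al. (2022) describe a large family of extensions that preserve global minima.

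These results do not exclude *spurious* local minima, that is, local minima which are not global. El Halabi et al. (2023) use the Lovász extension to reach sets that are optimal among their subsets and supersets. For Ising problems, the relaxation of Banerjee et al. (2026) reproduces the one-flip local minima. Closest to our first theorem is the work of Erementchouk et al. (2023) on maximum cut. They show that a periodic objective, which goes back to the hyperplane rounding of Goemans and Williamson, has an improving direction at every non-optimal binary point. The idea that redundant variables can improve a landscape appears in Klemm et al. (2011) and Haeffele & Vidal (2015).

In this paper we remove all spurious local minima from the theorem of Bühler et al., for arbitrary objectives and constraints. We also find the least number of variables with which this is possible in their class of relaxations. We know of no earlier bounds on this number. The results describe the landscape and do not give a polynomial-time algorithm, for reasons made precise in Section 5.

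## 2. Fractional set programs and their local minima

Let $V=[n]=\{1,\dots,n\}$ with $n\ge4$. We consider programs

$$\min_{C\subseteq V}\ \widehat Q(C):=\frac{\widehat R(C)}{\widehat S(C)}\qquad\text{subject to }\ \widehat M_i(C)\le k_i,\quad i=1,\dots,K,\tag{1}$$

where $\widehat R,\widehat S\ge0$ vanish on $\emptyset$ and the $\widehat M_i$ are arbitrary. A set $C$ is *admissible* if it is feasible and $\widehat S(C)>0$. Like Bühler et al., we assume that an admissible set $C_0$ is given. We write $Q^*$ for the optimal value, $C^*$ for an optimal set, and $\Lambda=\widehat Q(C_0)+1$. A ratio with denominator zero is $+\infty$. Logarithms have base two, and local minima need not be strict.

**The penalized relaxation.** Put $\widehat T(C)=\sum_i\max\{0,\widehat M_i(C)-k_i\}$ for $C\neq\emptyset$ and $\widehat T(\emptyset)=0$. Let $\theta$ be the least positive violation of a constraint, and let $R,S,T$ denote Lovász extensions. Theorem 2 of Bühler et al. states that

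$$Q^*=\min_{f\in\mathbb R^n_+}\frac{R(f)+\gamma T(f)}{S(f)}\qquad\text{if }\ \gamma>\frac{\widehat Q(C_0)}{\theta}\max_C\widehat S(C).\tag{2}$$

It also states that any $f$ of value below $\widehat Q(C_0)$ can be thresholded to a feasible set that is at least as good.

**An example from local clustering.** Take a four-cycle with weights $w_{12}=w_{34}=1$ and $w_{23}=w_{41}=\varepsilon<1$. Minimize $\operatorname{cut}(C,\overline C)/\min\{\operatorname{vol}(C),\operatorname{vol}(\overline C)\}$ subject to $1\in C$ and $\operatorname{vol}(C)\le\operatorname{vol}(V)/2$. The optimum $\{1,2\}$ has value $\varepsilon/(1+\varepsilon)$. The set $\{1,4\}$ has value $1/(1+\varepsilon)$, and its proper subsets and supersets have value at least $1$. By Lemma 3 below, its indicator vector is a local minimizer of (2) for every $\gamma\ge0$. It is worse than the optimum by the factor $1/\varepsilon$.

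**Contributions of this paper.** Let $\varphi=(1+\sqrt5)/2$. Let $p=0.7729\ldots$ be the positive solution of $h(p)=p$, where $h$ is the binary entropy. We construct the following tight relaxations of every program (1).

| Form of the relaxation | Local minima | Number of variables |
|---|---|---|
| periodic | all global | $n$ |
| ratio of Lovász extensions | all global | $2n+O(\log n)$ |
| majorant of such a ratio | all global | $n/\log\varphi+O(\log n)$ |
| majorant of such a ratio | within any fixed factor $\alpha>1$ | $n/p+o(n)$ |

The first row is Theorem 1, and the others are Theorem 2. Theorem 3 shows that the last three rows are optimal up to their error terms, among relaxations that access the set functions through polynomially many evaluations.

## 3. Tight relaxations without spurious local minima

We first absorb the constraints.

**Definition 1.** Set functions $\widehat r\ge0$ and $\widehat s>0$ form an *exact pair* if $\widehat q:=\widehat r/\widehat s$ equals $\widehat Q$ on admissible sets and exceeds $\widehat Q(C_0)$ on all other sets.

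The minimizers of $\widehat q$ are then the optimal sets of (1). By default we take $(\widehat R,\widehat S)$ on admissible sets and $(\Lambda,1)$ elsewhere. This elementary choice involves neither $\gamma$ nor $\theta$. One may also take $(\widehat R+\gamma\widehat T,\widehat S)$ where $\widehat S>0$ and $(\Lambda,1)$ elsewhere, with $\gamma$ as in (2).

We use two standard ways of writing a vector as a combination of integer points, which we call *nodes*.

*Threshold weights.* The domain is $\mathbb R^N_+\setminus\{0\}$. The nodes are the non-empty sets $X\subseteq[N]$, identified with their indicator vectors $\mathbf 1_X$. The weight $\lambda_X(f)$ is the measure of the set of $t\ge0$ with $\{i:f_i>t\}=X$. With $\max\emptyset=0$, this is

$$\lambda_X(f)=\Big(\min_{i\in X}f_i-\max_{i\notin X}f_i\Big)_+ .$$

A *cell* is a chain of nodes under inclusion. The Lovász extension of a set function $\widehat F$ with $\widehat F(\emptyset)=0$ is $\sum_X\lambda_X(f)\widehat F(X)$.

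*Periodic weights.* The domain is $\mathbb R^n$ and the nodes are the points $z\in\mathbb Z^n$. The weight $\lambda_z(f)$ is the measure of the set of $t\in[0,1)$ with $\lfloor f+t\mathbf 1\rfloor=z$, that is,

$$\lambda_z(f)=\Big(1-\max_i(f_i-z_i)_+-\max_i(z_i-f_i)_+\Big)_+ .$$

A *cell* is a set of nodes $z^0\le\dots\le z^j\le z^0+\mathbf 1$. These are the simplices of Freudenthal's triangulation.

In both cases the weights are Lipschitz, the *support* $\{z:\lambda_z(f)>0\}$ of $f$ is a cell, and $f=\sum_z\lambda_z(f)z$. Conversely, a non-negative combination of the nodes of one cell (a convex combination in the periodic case) has its coefficients as weights. Hence, if the support of $f$ and a node $z$ lie in one cell, then for $\tau\in[0,1]$

$$\lambda_y\big((1-\tau)f+\tau z\big)=(1-\tau)\lambda_y(f)+\tau\,[y=z].\tag{3}$$

Two nodes are *neighbours* if they lie in one cell.

**Definition 2.** Give each node a *label* $(r_z,s_z)$ from a finite set, with $r_z\ge0$ and $s_z>0$. Call $q_z=r_z/s_z$ its *value*. Define

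$$Q(f)=\frac{\sum_z\lambda_z(f)r_z+\Delta(f)}{\sum_z\lambda_z(f)s_z},\qquad \Delta(f)=\sum_{c}\Big(\sum_{z:\,q_z=c}\lambda_z(f)-\max_{z:\,q_z=c}\lambda_z(f)\Big),\tag{4}$$

where $c$ runs over the values that occur.

The *tie term* $\Delta$ is Lipschitz and non-negative. It is positive exactly when two nodes in the support of $f$ have the same value. Without it, a full-dimensional cell of equally bad nodes would be a plateau of local minima.

**Periodic relaxations.** For $z\in\mathbb Z^n$ let $\operatorname{odd}(z)=\{i:z_i\text{ is odd}\}$. The *sweep sets* of $f$ are $C_t(f)=\operatorname{odd}(\lfloor f+t\mathbf 1\rfloor)$ for $t\in[0,1)$. There are at most $n+1$ of them. On $[0,1]^n$ they are the usual threshold sets.

**Theorem 1.** *Label each $z\in\mathbb Z^n$ with $(\widehat r,\widehat s)$ evaluated at $\operatorname{odd}(z)$. The Lipschitz function $Q:\mathbb R^n\to\mathbb R$ in (4) has the following properties.*

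1. *$Q(\mathbf 1_C)=\widehat Q(C)$ for every admissible $C$, and $\min Q=Q^*$.*
2. *For every $f$, the best admissible set $C$ among $C_0$ and the sweep sets of $f$ satisfies $\widehat Q(C)\le Q(f)$.*
3. *From every $f$ with $Q(f)>Q^*$, a path of at most two segments leads to a global minimizer, and $Q$ has negative derivative along both segments.*

*In particular, every local minimizer is global. The minimizers are the integer points $z$ for which $\operatorname{odd}(z)$ solves (1).*

The proof rests on a descent lemma that holds for both kinds of weights.

**Lemma 1.** *The value $Q(f)$ is at least the smallest value of a node in the support of $f$, with equality if the support is a single node. Moreover, $Q$ has negative derivative along the whole segment from $f$ to a node $z$ in each of the following cases.*

*(i) The support has at least two nodes, and $z$ has the largest weight among its nodes of smallest value.*

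*(ii) The support is $\{y\}$, and $z$ is a neighbour of $y$ with $q_z<q_y$.*

**Proof.** Let $a$ and $b$ be the numerator and denominator of $Q(f)$. For every node $z$,

$$a-q_zb=\sum_y\lambda_y(f)s_y(q_y-q_z)+\Delta(f).$$

This gives the first statement. In case (i), a second node of the support either has larger value than $z$ or makes $\Delta(f)$ positive. Thus $Q(f)>q_z$, which also holds in case (ii).

In both cases $z$ has the largest weight among all nodes of value $q_z$; in case (ii) these weights are all zero. By (3) we therefore have $\Delta((1-\tau)f+\tau z)=(1-\tau)\Delta(f)$. It follows that

$$\frac{d}{d\tau}Q\big((1-\tau)f+\tau z\big)=\frac{d}{d\tau}\,\frac{(1-\tau)a+\tau r_z}{(1-\tau)b+\tau s_z}=\frac{b\,s_z\,(q_z-Q(f))}{((1-\tau)b+\tau s_z)^2}<0.\qquad\square$$

**Proof of Theorem 1.** By Lemma 1, $Q(z)=\widehat q(\operatorname{odd}(z))$ at integer points and $Q(f)\ge\min_t\widehat q(C_t(f))$ everywhere. Together with Definition 1 this proves the first two statements.

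If $f$ is not an integer point, case (i) leads to an integer point $y$. Otherwise put $y=f$. If $\operatorname{odd}(y)$ is not optimal, let $z=y+\mathbf 1_{\operatorname{odd}(y)\triangle C^*}$. Then $z$ is a neighbour of $y$ and $\operatorname{odd}(z)=C^*$, so case (ii) applies. $\square$

The second segment is the move that Erementchouk et al. (2023, Theorem 2) use for maximum cut. A path that starts in $\mathbb R^n_+$ stays there, so Theorem 1 also holds on the domain of (2).

**Homogeneous relaxations.** The numerator and denominator in (2) are positively one-homogeneous, which algorithms such as RatioDCA (Hein & Setzer, 2011) require. We now keep this form and allow $N\ge n$ variables. A *query* at $C$ returns $\widehat R(C)$, $\widehat S(C)$ and all $\widehat M_i(C)$. The set $C_0$, its value and the bounds $k_i$ are known without queries.

**Definition 3.** A *threshold scheme* with $N$ variables and $m$ queries assigns to each program on $V$ labels $r_X,s_X\ge0$ for the non-empty $X\subseteq[N]$, and a function $Q:\mathbb R^N_+\setminus\{0\}\to[0,\infty]$, such that:

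- Each label is determined by $X$ and at most $m$ adaptive queries.
- $Q\ge Q^L:=\sum_X\lambda_Xr_X\big/\sum_X\lambda_Xs_X$, with equality at indicator vectors.
- $\min Q=Q^*$.

The scheme is *plain* if always $Q=Q^L$.

For given $\gamma$, relaxation (2) is plain with $N=n$ and $m=1$. Majorants of $Q^L$ arise in Theorem 1(b) of Bühler et al. They also arise under condition (P1) in Theorem A of Jost & Zhang (2021), applied to the ordinary Lovász extension.

**Theorem 2.** *There are threshold schemes with at most two queries as follows.*

*(a) A plain scheme with $N=2n+2\lceil\log(n+1)\rceil$ in which every local minimizer is global.*

*(b) A scheme with $N=n/\log\varphi+O(\log n)$ in which every local minimizer is global.*

*(c) For every $\alpha>1$, a scheme with $N=n/p+o(n)$, independent of $\alpha$, in which every local minimizer has value at most $\alpha Q^*$.*

*In each case $Q$ is finite and has the form (4). With polynomially many operations and queries one can compute $Q(f)$ and an admissible $C$ with $\widehat Q(C)\le Q(f)$.*

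The numerator and denominator of these functions are built from linear functions by linear combinations, maxima and minima. They are therefore differences of convex one-homogeneous functions, as in (2). Part (b) needs the following code, which is chosen once and serves all programs on $V$.

**Lemma 2.** *Let $N$ be the least positive integer with $\varphi^{N-1}\ge3N^22^n$. There are an integer $0<a<N/2$ and a map $\pi$ from the $a$-subsets of $[N]$ to $2^V$ with this property: for every $a$-set $A$ and every $D\subseteq V$, some $a$-set $B$ disjoint from $A$ has $\pi(B)=D$. A polynomial-time computable $\pi$ can be drawn at random, with failure probability at most $2^{-N}$.*

**Proof.** The Fibonacci numbers satisfy

$$\varphi^{N-1}\le F_{N+1}=\sum_{j=0}^{\lfloor N/2\rfloor}\binom{N-j}{j}\le\varphi^N.\tag{5}$$

The sum has at most $N$ terms. So some $a$ has $\binom{N-a}{a}\ge\nu:=3N2^n$, and this forces $0<a<N/2$.

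Identify the subsets of $[N]$ with the elements of $\mathbb F_{2^N}$. Choose a uniformly random polynomial of degree less than $\kappa=24N$, and let $\pi(B)$ be the first $n$ bits of its value at $B$. The sets $\pi(B)$ are uniform and $\kappa$-wise independent.

Fix $A$, $D$, and $\nu$ distinct $a$-sets disjoint from $A$. Put $\sigma_j=\binom{\nu}{j}2^{-nj}$. Since $\kappa$ is even, Bonferroni's inequality bounds the probability that none of these sets is mapped to $D$ by

$$\sum_{j=0}^{\kappa}(-1)^j\sigma_j\le(1-2^{-n})^\nu+\sigma_\kappa\le e^{-3N}+(e/8)^{24N}\le2e^{-3N}.$$

The first step here is Bonferroni's lower bound of order $\kappa-1$, applied to fully independent events. There are at most $4^N$ pairs $(A,D)$, and $2(4/e^3)^N\le2^{-N}$. $\square$

Part (c) uses a theorem of Rivest & Shamir (1982) on writing twice to a write-once memory. As $b\to\infty$, there are $\omega=(1/p+o(1))b$ and maps $e:\{0,1\}^b\to2^{[\omega]}$ and $\delta:2^{[\omega]}\to\{0,1\}^b$ such that for all $c,c'$,

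$$\delta(e(c))=c\quad\text{and}\quad\delta(Y)=c'\ \text{ for some }Y\supseteq e(c).\tag{6}$$

**Proof of Theorem 2.** We specify labels and define $Q$ by (4). A node *carries* $C$ if its label is $(\widehat r(C),\widehat s(C))$.

In each construction, some node carries $C^*$. Every node has value at least $\Lambda$, or at least $\widehat q(C)$ for a set $C$ that is decoded from it. Lemma 1 then gives tightness and the rounding statement. The support of $f$ is found by sorting, and all labels will be computable in polynomial time. Lemma 1 also shows that a local minimizer is supported on one node which has no neighbour of smaller value. It remains to examine such nodes.

*(a)* Let $E(C)$ be the indicator string of $C$ followed by the $\lceil\log(n+1)\rceil$ binary digits of $n-|C|$, viewed as a set. This is the code of Berger (1961). If $E(C)\subseteq E(D)$, then $C\subseteq D$ and $n-|C|\le n-|D|$, so $C=D$. In particular, no code word is empty or full.

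Write nodes as pairs of sets. For all $C,D$ with $\widehat q(C),\widehat q(D)<\Lambda$ we define the following *special* nodes.

- The nodes $(E(C),\emptyset)$ and $(\emptyset,E(C))$ carry $C$.
- If $\widehat q(C)\ne\widehat q(D)$, the node $(E(C),E(D))$ has label $(\widehat r(C)+\widehat r(D),\,\widehat s(C)+\widehat s(D))$. Its value lies strictly between $\widehat q(C)$ and $\widehat q(D)$.

Every other node $X$ has label $(\Lambda+N-|X|,1)$.

If two distinct special nodes are comparable, one is of the second kind and the other is one of its two halves. Distinct comparable non-special nodes differ in size. Special nodes have values below $\Lambda$ and the others do not. So distinct comparable nodes never have equal values, $\Delta$ vanishes, and the scheme is plain.

A non-special node $X\ne[N]$ has the better neighbour $[N]$, and $[N]$ is a neighbour of every node. A special node of the second kind has a better half. If $C$ is not optimal, the special node $(E(C),\emptyset)$ has the better neighbour $(E(C),E(C^*))$, and symmetrically for $(\emptyset,E(C))$. Thus only optimal nodes lack a better neighbour. The descent through an unused copy of the variables is in the spirit of Haeffele & Vidal (2015).

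*(b)* Take $N,a,\pi$ from Lemma 2. For each $a$-set $A$, let both $A$ and $[N]\setminus A$ carry $\pi(A)$. Label $[N]$ with $(\Lambda,1)$ and all remaining nodes with $(\Lambda+1,1)$. As in (a), the nodes with these two labels have better neighbours.

Given $A$, choose $B$ disjoint from $A$ with $\pi(B)=C^*$. Then $A\subseteq[N]\setminus B$ and $[N]\setminus A\supseteq B$. So both $A$ and its complement have a neighbour of value $Q^*$.

*(c)* Let $b\le n/2$ tend to infinity so slowly that the maps in (6) can be found by exhaustive search in time polynomial in $n$. Put $\beta=\lceil n/b\rceil$. A node consists of blocks $X_1,\dots,X_\beta\subseteq[\omega]$, a buffer $W\subseteq[\omega]$, a pointer $P\subseteq[\beta]$ and one extra bit. Thus

$$N=(\beta+1)\omega+\beta+1=n/p+o(n).$$

A node is *valid* if the extra bit is set and $|P|\le1$. To decode it, read $\delta(W)$ in position $i$ if $P=\{i\}$, and $\delta(X_i)$ otherwise. The first $n$ of the resulting bits give a set $C$. A block is *clean* if $X_i=e(\delta(X_i))$. A valid node is *final* if $P=\emptyset$ and all blocks are clean. Every other valid node has a successor, defined as follows.

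- If $P=\emptyset$, let $i$ be the first block that is not clean. Flip the first bit of $W$ that differs from $X_i$. If there is none, set $P=\{i\}$.
- If $P=\{i\}$, flip the first bit of $X_i$ that differs from $e(\delta(W))$. If there is none, set $P=\emptyset$.

Each step changes one bit, so it moves to a neighbour, and it preserves $C$. Cleaning a block takes at most $2\omega+2$ steps. Hence a final node is reached after $j\le L:=(\beta+1)(2\omega+2)$ steps. Give the starting node the label

$$\Big(\big(1+(\alpha-1)j/L\big)\,\widehat r(C),\ \widehat s(C)\Big).$$

Label $[N]$, which is invalid, with $(\Lambda,1)$, and the other invalid nodes with $(\Lambda+1,1)$.

Invalid nodes have better neighbours as before. A valid node that is not final has a better successor, unless its value is $0$ and hence optimal. By (6), a final node is contained in a valid node that decodes to $C^*$, and the latter has value at most $\alpha Q^*$. So every node of value above $\alpha Q^*$ has a better neighbour. $\square$

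## 4. Lower bounds on the number of variables

The next theorem places no limit on the computation used to obtain a label. For polynomial $m$ it matches all three parts of Theorem 2.

**Theorem 3.** *Consider a threshold scheme with $N$ variables and $m$ queries, and put $\ell=n-\log m$.*

*(a) If it is plain and never has a spurious local minimizer, then $N\ge2\ell-\log n-5$.*

*(b) If it never has a spurious local minimizer, then $N\ge(\ell-4)/\log\varphi$.*

*(c) If for some finite $\alpha\ge1$ its local minimizers always have value at most $\alpha Q^*$, then $N\ge(\ell-2)/p$.*

*It suffices that these assumptions hold for local minimizers of finite value and for programs without constraints.*

In particular, no choice of penalty can repair (2). We prepare the proof with three lemmas. As before $q_X=r_X/s_X$, and Definition 3 implies $\min_Xq_X=Q^*$.

**Lemma 3.** *Let $\mathcal K$ be a non-empty chain of nodes of the same finite value $t$. Suppose that every node comparable with all members of $\mathcal K$ has value at least $t$. Then $f=\sum_{X\in\mathcal K}\mathbf 1_X$ is a local minimizer of $Q^L$ with value $t$. If $|\mathcal K|=1$, the same holds for $Q$.*

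**Proof.** Near $f$, the members of $\mathcal K$ have positive weight. So the denominator of $Q^L$ is positive, and every node $Y$ in the support is comparable with all of them. Each such $Y$ has $r_Y\ge ts_Y$, which gives $Q^L\ge t=Q^L(f)$. The last claim follows because $Q\ge Q^L$ with equality at indicator vectors. $\square$

**Lemma 4.** *Every non-empty family $\mathcal H\subseteq2^{[N]}$ has a member that is comparable with at most $2\varphi^N$ members, itself included.*

**Proof.** Choose $X\in\mathcal H$ maximizing $a=\min\{|X|,N-|X|\}$. Taking complements if necessary, assume $|X|=a$. Then $X$ has $2^a\le2^{N/2}\le\varphi^N$ subsets. A proper superset of $X$ in $\mathcal H$ has size at least $N-a$. By (5), the number of these is at most

$$\sum_{j\le a}\binom{N-a}{j}\le\sum_{j\le a}\binom{N-j}{j}\le\varphi^N.\qquad\square$$

**Planted programs.** We hide sets from the queries, as is usual in oracle lower bounds (see Svitkina & Fleischer, 2008). Let $I_0$ be the unconstrained program with $\widehat R(C)=\widehat S(C)=\sqrt{|C|}$ and $C_0=V$. Its optimal value is $1$. Let $\mathcal U=2^V\setminus\{\emptyset,V\}$ and $u=|\mathcal U|$, so that $u-1\ge2^{n-1}$.

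To *plant* $C\in\mathcal U$ at $t\in(0,1)$ is to multiply $\widehat R(C)$ by $t$. Let $I(C,t)$ be the program with only $C$ planted. Let $H(C,t)$ be the set of nodes of value $t$ on this program, which is non-empty by tightness.

Let $\mathcal A_X$ and $\mathcal A_X(C,t)$ be the collections of sets queried for the label of $X$ on $I_0$ and on $I(C,t)$. If $C\notin\mathcal A_X$, then $X$ has the same value on both programs, and this value is at least $1$. Thus

$$X\in H(C,t)\ \Longrightarrow\ C\in\mathcal A_X.\tag{7}$$

For fixed $t$, a node therefore lies in $H(C,t)$ for at most $m$ sets $C$.

The list of all $H(C,t)$ and $\mathcal A_X(C,t)$ takes finitely many values as $t$ varies. For each $t$ there is also a positive integer $j(t)$ such that no node has a value in $(t,t+1/j(t))$ on any $I(C,t)$. Since $(0,1)$ is uncountable, infinitely many $t$ share the same list and the same integer $j$. Among these, fix $t'<t$ with $t-t'<1/j$, and write $H(C)$ and $\mathcal A_X(C)$ for the common sets. Then

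$$\text{on }I(C,t'),\text{ every node of value below }t\text{ lies in }H(C).\tag{8}$$

Distinct $C,D\in\mathcal U$ *interfere* if some node $X$ has $C\in\mathcal A_X$ and $D\in\mathcal A_X(C)$, or if this holds with $C$ and $D$ exchanged. At most $2^Nm^2$ pairs interfere.

**Lemma 5.** *Let $C_1,\dots,C_k,D\in\mathcal U$ be distinct and pairwise non-interfering. Plant each $C_i$ at $t$ and $D$ at $t'$. On the resulting program, every node of each $H(C_i)$ has value $t$, and every node of value below $t$ lies in $H(D)$.*

**Proof.** If $\mathcal A_X$ contains no planted set, then $X$ has the same label as on $I_0$, so its value is at least $1$.

If $\mathcal A_X$ contains a planted set $B$, then $\mathcal A_X(B)$ contains no other planted set. So $X$ has the same label as when only $B$ is planted. For $B=C_i$ its value is at least $t$, with equality if $X\in H(C_i)$. By (7), this case covers all of $H(C_i)$. For $B=D$ we apply (8). $\square$

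**Proof of Theorem 3.** *(a)* Suppose that $C_1,\dots,C_{N+1}$ are distinct and pairwise non-interfering. We build a chain of distinct nodes $X_i\in H(C_i)$, starting from any $X_1\in H(C_1)$.

Given $X_1,\dots,X_k$ with $k\le N$, apply Lemma 5 with $D=C_{k+1}$. The point $\sum_{i\le k}\mathbf 1_{X_i}$ has value $t>t'=Q^*$, so it is not a local minimizer. By Lemma 3, some node of value below $t$ is comparable with all the $X_i$. It differs from them and lies in $H(C_{k+1})$, so we take it as $X_{k+1}$. This yields a chain of $N+1$ distinct non-empty subsets of $[N]$, which is impossible.

Hence the interference graph on $\mathcal U$ has independence number at most $N$. Turán's theorem gives

$$N\ge\frac{u^2}{u+2^{N+1}m^2}.$$

By (7) we have $u\le2^Nm$. Therefore $3N2^Nm^2\ge u^2\ge2^{2n-2}$, and so $N+\log N\ge2\ell-4$. If $N\le2n$, the claim follows. If $N>2n$, it is trivial.

*(b)* We show that $\varphi^N\ge u/(8m)$, which is at least $2^{\ell-4}$. If $2^Nm^2>u^2/16$, this follows from $\varphi^2>2$. Otherwise at most $u^2/16$ pairs interfere. The family $\mathcal U'$ of sets that interfere with at most $u/4$ others then has at least $u/2$ members. Put $\mathcal H=\bigcup_{C\in\mathcal U'}H(C)$.

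Let $C\in\mathcal U'$ and $X\in H(C)$. At least $u/4$ sets $D\in\mathcal U'$ equal $C$ or do not interfere with it. We claim that $X$ is comparable with a member of $H(D)$ for each such $D$. This is clear for $D=C$. For $D\ne C$, plant $C$ at $t$ and $D$ at $t'$. By Lemma 5, $\mathbf 1_X$ has value $t>Q^*$, so it is not a local minimizer. Lemmas 3 and 5 now give the claim.

A node lies in at most $m$ of the sets $H(D)$. Thus every member of $\mathcal H$ is comparable with at least $u/(4m)$ members. Lemma 4 gives $u/(4m)\le2\varphi^N$.

*(c)* Let $C\in\mathcal U$ and $X\in H(C,\frac12)$. At most $2^{|X|}+2^{N-|X|}$ nodes are comparable with $X$, including $X$. Suppose that on $I(C,\frac12)$ none of them queries some $D\in\mathcal U\setminus\{C\}$. Plant $D$ as well, at $1/(4\alpha)$. These nodes keep their labels, so by Lemma 3 the vector $\mathbf 1_X$ is a local minimizer of value $\frac12>\alpha Q^*$. This is a contradiction.

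Hence $m(2^{|X|}+2^{N-|X|})\ge u-1$, which implies $\max\{|X|,N-|X|\}\ge\ell':=\ell-2$. By (7), the sets $H(C,\frac12)$ together contain at least $u/m\ge2^{\ell'+1}$ nodes. Therefore

$$2^{\ell'}\le\sum_{i\ge\ell'}\binom Ni .$$

If $\ell'\le N/2$, then $\ell'\le pN$. Otherwise the right side is at most $2^{Nh(\ell'/N)}$, so $\ell'/N\le h(\ell'/N)$. By concavity of $h$, this again gives $\ell'\le pN$. $\square$

In (a) and (b), the numbers $t,t'$ can be chosen arbitrarily close to $1$. The function $\sqrt{|C|}$ is strictly increasing and strictly concave in $|C|$, so the planted numerators then remain monotone and submodular. These two bounds thus hold even for ratios of monotone submodular functions.

Their proofs use values that are arbitrarily close together. If a lower bound on the relative gap above $Q^*$ is known in advance, Theorem 2(c) with $\alpha$ close to $1$ already removes all spurious local minima. Theorem 3 makes no claim about relaxations outside Definition 3, such as set-pair extensions.

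## 5. Minimization of the relaxations

In Theorem 1 and in parts (a) and (b) of Theorem 2, every non-optimal point has a negative directional derivative. A method that reaches a directionally stationary point has therefore solved (1).

Descent to a node by Lemma 1(i) takes polynomial time. The hard step is to find a descent direction at a node. This cannot be avoided, since locating a planted set takes exponentially many queries whichever relaxation is used. In particular, we do not claim that RatioDCA finds a global minimum.

One may ask whether all spurious critical points in the sense of Clarke could be removed as well. This is impossible with polynomially many variables and queries, whatever the form of the relaxation.

**Proposition 1.** *Suppose that each program on $V$ is assigned a locally Lipschitz function on $\mathbb R^N$ with minimum $Q^*$, whose value at any point is determined by that point and at most $m$ queries. If $(N+2)m<2^n-2$, then for each $t\in(0,1)$ some program with $Q^*=t$ has a Clarke critical point of value $1$.*

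**Proof.** Let $G$ and $G_D$ be the functions assigned to $I_0$ and $I(D,t)$. Outside a null set $Z$, all of them are differentiable and $\nabla G_D=\nabla G$ wherever $G_D=G$ (Evans & Gariepy, 1992, Section 3.1). The Clarke subdifferential at a point is the convex hull of the limits of gradients along sequences that approach it outside $Z$ (Clarke, 1983, Theorem 2.5.1).

Let $f$ minimize $G$. By Carathéodory's theorem, $0$ is a convex combination of $N+1$ such limits at $f$. After passing to subsequences, the queried sets are constant along each of the $N+1$ sequences. Together with the queries at $f$, they number at most $(N+2)m$. Choose $D\in\mathcal U$ outside them.

Then $G_D=G$ at $f$ and along the sequences, and the gradients agree along the sequences. Hence $0\in\partial G_D(f)$ and $G_D(f)=1$. $\square$

Thus the non-smoothness in Theorem 1 is necessary. Under the same query bound, no continuously differentiable relaxation has a negative directional derivative at every non-optimal point.

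## 6. Relaxations of local clustering and community detection problems

For graph problems the periodic relaxation is explicit. Put $\rho(x)=\operatorname{dist}(x,2\mathbb Z)$. For uniform $t\in[0,1)$, the integer $\lfloor x+t\rfloor-\lfloor y+t\rfloor$ has mean $x-y$ and takes at most two consecutive values. It is therefore odd with probability $\rho(x-y)$. For symmetric edge weights $w_{ij}$, degrees $d_i$ and vertex weights $g_i$, this gives the following formulas.

| Set function $\widehat F$ | $\int_0^1\widehat F(C_t(f))\,dt$ |
|---|---|
| $\operatorname{vol}_g(C)=\sum_{i\in C}g_i$ | $\sum_ig_i\rho(f_i)$ |
| $\operatorname{cut}(C,\overline C)$ | $\frac12\sum_{i,j}w_{ij}\rho(f_i-f_j)$ |
| $\operatorname{assoc}(C)=\sum_{i,j\in C}w_{ij}$ | $\sum_id_i\rho(f_i)-\frac12\sum_{i,j}w_{ij}\rho(f_i-f_j)$ |
| $\operatorname{vol}_d(C)\operatorname{vol}_d(\overline C)$ | $\frac12\sum_{i,j}d_id_j\rho(f_i-f_j)$ |

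Each vertex changes side at most once during the sweep. For normalized cut or maximum density with seed and volume constraints, $Q(f)$ can thus be evaluated in $O(n\log n)$ operations plus time linear in the number of edges. This includes the feasibility tests and the tie term.

**A lower bound for local clustering.** The golden ratio is also forced by graph instances. Say that a threshold scheme has a *fixed decoder* if there is a partial map $\pi$ from nodes to subsets of $V$, independent of the program, with the following property. If $\pi(X)$ is defined and admissible, then $q_X=\widehat Q(\pi(X))$, and otherwise $q_X\ge\widehat Q(C_0)$. Both (2) and the scheme of Theorem 2(b) have fixed decoders.

**Proposition 2.** *Suppose that a scheme with a fixed decoder is tight and has no spurious local minimizer on all instances of*

$$\min_C\ \frac{\operatorname{cut}(C,\overline C)}{\min\{\operatorname{vol}_g(C),\operatorname{vol}_g(\overline C)\}}\qquad\text{subject to }\ 1\in C,\ \ \operatorname{vol}_g(C)\le\tfrac12\operatorname{vol}_g(V).$$

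*Then $N\ge n/\log\varphi-O(\log n)$.*

**Proof.** Let $\mathcal W$ be the family of sets of size $\lfloor n/2\rfloor$ that contain $1$. For distinct $C,D\in\mathcal W$, the four parts

$$P_1=C\cap D,\qquad P_2=D\setminus C,\qquad P_3=\overline{C\cup D},\qquad P_4=C\setminus D$$

are non-empty. Give each part $g$-volume $1$ and make it a clique with edge weights $10$. Join $P_1$ to $P_2$ and $P_3$ to $P_4$ by one edge of weight $2$ each. Join $P_2$ to $P_3$ and $P_4$ to $P_1$ by one edge of weight $1$ each. Take $C_0=C$.

The set $D$ has value $1$ and $C$ has value $2$. The other admissible unions of parts have value $3$, and a set that splits a part has value at least $5$. By tightness, some node decodes to $D$. By Lemma 3, every node that decodes to $C$ is comparable with one that decodes to $D$.

The decoder is the same for all pairs $C,D$. So $\pi^{-1}(\mathcal W)$ is non-empty, and each of its members is comparable with at least $|\mathcal W|$ members. Lemma 4 gives $2\varphi^N\ge|\mathcal W|=2^{n-O(\log n)}$. $\square$
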